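# The Price of Dissimilar Teachers: A Sharp Exchange Rate for Instance Transfer between Gaussian-Correlated Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing the experience of previously trained policies can speed up reinforcement learning even when the old and new rewards are far apart. This work determines how much task similarity is worth for such transfer in a Gaussian model. Tasks share their dynamics, the target reward weights are standard Gaussian, and each source task is a noisy copy of the target with a given correlation, which in high dimension is their cosine similarity.

For every countable episodic MDP and every way of training teachers, we prove the following for most targets. Any fixed policy that a random pool of $m$ teachers of correlation $\rho$ covers with density ratio $C$ is also covered, up to a small mass, by polynomially many teachers of any other correlation $\sigma$. Here $\rho,\sigma\in(-1,1)$, so the new teachers may be unrelated or opposed to the target. The degree of the polynomial depends only on $\rho$ and $\sigma$, and the bound does not involve the dimension, the horizon or the size of the MDP. For $\rho\ge0$ and $\sigma<\rho$, our exponent is optimal in the worst case, for every learner. The proof rests on a sharp Gaussian inequality that compares two noise levels. We also show that no such law holds for copying a teacher, for querying it on the student's states, or for sub-task teachers.

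## 1. Introduction

Training a reinforcement learning (RL) agent is expensive, and policies trained on earlier tasks are an obvious resource for reducing the cost (Taylor & Stone, 2009; Lazaric, 2012). Standard guarantees for reusing them require a source task close to the target. This is demanding when rewards have many features. A random task in $\mathbb R^d$ has cosine similarity at least $\rho>0$ with the target with probability at most $e^{-d\rho^2/2}$, so a random library must be exponentially large to contain a similar task.

Tao et al. (2021) argued that similarity is the wrong requirement. Their REPAINT algorithm runs a teacher in the target environment, rescores its samples with the target reward, and keeps those of high advantage. It helped even when the cosine similarity was zero or negative, while policy distillation helped mainly with similar teachers. They proposed that what matters is whether the teacher's samples are *related* to the target. Their convergence analysis does not address this proposal. It leaves a basic question: how much useful experience is lost when similar teachers are replaced by dissimilar ones?

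This work answers the question for Gaussian-correlated tasks with shared dynamics. We measure useful experience by coverage, that is, by whether the teachers visit what a given policy visits. Our contributions are as follows.

1. We prove an exchange rate between pools of teachers at any two correlations in $(-1,1)$. It is polynomial, holds for most targets, and needs no structure in the MDP (Theorem 4.1). For example, up to factors that depend only on the accuracy and confidence, $(mC)^3$ teachers trained *before the target is known* replace $m$ teachers of correlation $1/2$ with density ratio $C$.
2. With finitely many actions and an accurate regression method for the critic, we turn this into a guarantee on the student's return (Corollary 4.2).
3. We show that the exponent is exact when teachers of nonnegative correlation are replaced by less similar ones (Theorem 6.1).
4. We prove a hypercontractive inequality between two noise levels and find its exact range of validity (Theorem 5.1).
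5. We exhibit three other forms of transfer for which the gap is exponential in the dimension (Proposition 6.2).

## 2. Related Work: Transfer Learning in RL

Methods based on *successor features* bound the loss on a new task by its distance to the nearest source task (Barreto et al., 2017). Later work constructs policy sets with worst-case guarantees, or with guarantees under structural conditions on the features (Zahavy et al., 2021; Alver & Precup, 2022). Classical *instance transfer* selects or weights samples by the agreement between source and target models (Lazaric et al., 2008; Tirinzoni et al., 2018).

The closest RL results concern *diverse source tasks*. Hu et al. (2023) train teachers on random rewards and find them useful in practice. Their theory approximates the target reward by combinations of random rewards, but does not show that the teachers cover a good target policy. Xu et al. (2024) prove that sharing policies gives efficient exploration under a diversity condition, which they study in tabular, linear and linear-quadratic models. Agarwal et al. (2023) transfer representations between low-rank MDPs. Our theorem needs none of these structures. Its conclusion is relative: it compares what teachers of different similarity provide in the same MDP.

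That a *covering roll-in policy* makes learning efficient is well known (Kakade & Langford, 2002; Bagnell et al., 2003; Xie et al., 2021; Uchendu et al., 2023). Corollary 4.2 uses this standard argument. Section 5 discusses the Gaussian inequalities on which we build.

## 3. Background: Tasks, Teachers and Coverage

Consider an episodic MDP with horizon $H$, a countable layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ and a countable action set $\mathcal A$. All tasks share the initial distribution and the transitions. The *occupancy* of a policy $\pi$ is the probability distribution
$$\mu^\pi(s,a)=\tfrac1H\Pr{}^\pi[s_h=s,\ a_h=a],\qquad s\in\mathcal S_h .$$

A task is a vector $w\in\mathbb R^d$ that determines the reward, for instance through $r_w(s,a)=\phi(s,a)^\top w$. A *training procedure* is any measurable map from a task $v$ and an independent random seed $\xi$ to a policy $\pi_{v,\xi}$. It need not be optimal or continuous.

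The target $w$ has the standard Gaussian law $\gamma$. For $\rho\in(-1,1)$, a *$\rho$-teacher* is a policy $\pi_{v,\xi}$ with
$$v=\rho w+\sqrt{1-\rho^2}\,Z,\qquad Z\sim\gamma,$$
where $Z$ and $\xi$ are drawn afresh for each teacher. The cosine similarity of $v$ and $w$ is $\rho$ up to fluctuations of order $d^{-1/2}$. A $0$-teacher is independent of the target.

For a finite pool $\mathcal P$ of teachers and a level $C\ge1$, the *uncovered mass* of $\pi$ is
$$u(\pi;\mathcal P,C)=\sum_{x\in\mathcal S\times\mathcal A}\Big(\mu^\pi(x)-C\max_{\tau\in\mathcal P}\mu^\tau(x)\Big)_+\in[0,1].$$
This is a soft form of single-policy concentrability. If the density ratio of $\mu^\pi$ to the pool's average occupancy is at most $C$, then $u=0$. If $u=0$, that ratio is at most $|\mathcal P|C$.

We write $U_\rho(\pi,w;m,C)$ for the expectation of $u$ over a pool of $m$ $\rho$-teachers, given the target $w$. The policy $\pi$ may depend on $w$, but it is fixed before the pool is drawn.

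Finally, the distance between two correlations is
$$\Delta=|\operatorname{artanh}\rho-\operatorname{artanh}\sigma|,\qquad\text{so that}\qquad \tanh\Delta=\frac{|\rho-\sigma|}{1-\rho\sigma}.$$

## 4. The Exchange Rate Between Teachers

### 4.1 Replacing One Pool by Another

**Theorem 4.1.** *Fix any MDP and training procedure as in Section 3. Let $\rho\ne\sigma$ lie in $(-1,1)$, and let $m\in\mathbb N$, $C\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose that*
$$M\ \ge\ \log\frac1\varepsilon\cdot\exp\left[\left(\cosh\Delta\sqrt{\log\frac m\varepsilon}+\sinh\Delta\sqrt{\log\frac{mC}{\varepsilon^2\delta}}\right)^2\right].\tag{1}$$
*Then, with probability at least $1-\delta$ over $w\sim\gamma$, every policy $\pi$ satisfies*
$$U_\sigma(\pi,w;M,C)\le U_\rho(\pi,w;m,C)+2\varepsilon .\tag{2}$$

For $\sigma<\rho$, condition (1) holds whenever
$$M\ge\log\frac1\varepsilon\cdot\Big(\frac{mC}{\varepsilon^2\delta}\Big)^{\kappa},\qquad \kappa=e^{2\Delta}=\frac{(1+\rho)(1-\sigma)}{(1-\rho)(1+\sigma)}.$$
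Teachers of correlation $1/2$ can thus be replaced by independent teachers with $\kappa=3$, and by teachers of correlation $-1/2$ with $\kappa=9$. Nothing special happens at correlation zero, the usual boundary between similar and dissimilar tasks.

When $\sigma=0$, the library can be built without knowing the target. If $d$ is much larger than $\log M$, every source task in it is nearly orthogonal to the target with high probability. It still covers what the tailored pool covers.

### 4.2 Learning from the New Pool

Suppose that $\mathcal A$ is finite, rewards are nonnegative, and total rewards are at most $1$. Let $J$ denote the expected target return. Suppose also that a regression method has the following guarantee. For any deterministic policy $\pi$ and any distribution on $\mathcal S_h\times\mathcal A$, it estimates $Q^\pi$ from $n$ Monte Carlo returns with expected squared error at most $e_n$ under that distribution. If all $Q^\pi$ lie in a known linear space of dimension $D$, truncated least squares gives $e_n=O(D\log n/n)$ (Györfi et al., 2002, Theorem 11.3).

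The student starts from any deterministic policy and a threshold $\zeta\ge0$. For $h=H,\dots,1$, it does the following.

1. Collect $n$ episodes. In each, follow a uniformly chosen teacher until $s_h$, take a uniform action, and then follow the student.
2. Fit $\hat Q$ on layer $h$ to the target returns from step $h$ onward.
3. At each $s\in\mathcal S_h$, switch to a maximizer of $\hat Q(s,\cdot)$ if its estimated advantage over the current action exceeds $\zeta$.

This is policy search by dynamic programming (Bagnell et al., 2003) with an advantage threshold. It uses no similarity information.

**Corollary 4.2.** *Under these assumptions, run the student with $M$ $\sigma$-teachers, where $M$ satisfies (1). With probability at least $1-\delta$ over $w$, its output $\hat\pi$ satisfies, for every policy $\pi$,*
$$J(\pi)-\mathbb E[J(\hat\pi)\mid w]\le H\Big(U_\rho(\pi,w;m,C)+2\varepsilon+\zeta+\sqrt{2MC|\mathcal A|\,e_n}\Big).$$

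The student therefore competes with every policy that the $\rho$-teachers would reliably have covered, although it never sees one of them.

### 4.3 Discussion and Extension

Theorem 4.1 never uses the form of the reward. It applies to any task distribution that is a measurable image of a Gaussian, with correlation measured on the underlying Gaussian. This includes anisotropic weights and randomly initialized reward networks.

The requirement that $\pi$ be fixed before the pool is drawn is necessary in general, by Proposition 6.2(a). It is harmless when the target has a unique optimal policy $\pi^*$ with action gap $\Gamma>0$. An $\eta$-optimal policy then deviates from $\pi^*$ with probability at most $\eta/\Gamma$, so their uncovered masses differ by at most $\eta/\Gamma$. A pool that covers any $\eta$-optimal policy, even one chosen afterwards, covers $\pi^*$ up to that mass.

## 5. Theoretical Justification: Comparing Two Noise Levels

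Let $T_\rho g(w)=\mathbb E\,g(\rho w+\sqrt{1-\rho^2}Z)$ be the Gaussian noise operator. If $g(v)$ is the probability that the teacher for task $v$ visits a given state-action pair often, then $T_\rho g(w)$ is that probability for a $\rho$-teacher. We need to show that $T_\rho g$ can rarely be large where $T_\sigma g$ is tiny.

**Theorem 5.1.** *Let $\rho,\sigma\in(-1,1)$, $q>0$ and $p>q+1$. The inequality*
$$\int\frac{(T_\rho g)^p}{(T_\sigma g)^q}\,d\gamma\le\int g^{p-q}\,d\gamma\tag{3}$$
*holds for all bounded measurable $g\ge0$ with $\int g\,d\gamma>0$ if and only if*
$$\Big(\frac{\rho-\sigma}{1-\rho\sigma}\Big)^2\le\frac{p-q-1}{(p-1)(q+1)}.\tag{4}$$

**Corollary 5.2.** *Let $\rho\neq\sigma$ and $\ell,c>0$, and put $\ell'=(\sqrt\ell\cosh\Delta+\sqrt{\ell+c}\,\sinh\Delta)^2$. Every measurable $g:\mathbb R^d\to[0,1]$ satisfies*
$$\gamma\{T_\rho g\ge e^{-\ell},\ T_\sigma g\le e^{-\ell'}\}\le e^{-c}\int g\,d\gamma .$$

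The factor $\int g\,d\gamma$ is what removes the size of the MDP. Occupancies sum to one, so the exceptional sets can be summed over all state-action pairs without a union bound.

**Related work on Gaussian inequalities.** For $\sigma=0$, inequality (3) follows from Hölder's inequality and hypercontractivity (Nelson, 1973). For $\rho=0$ it follows likewise from reverse hypercontractivity (Borell, 1982). These two results also yield Corollary 5.2 when $\rho\sigma\le0$. We know of no such derivation when the correlations have the same sign. Hypercontractivity has been used in a similar spirit to limit agreement between parties who hold correlated inputs (Bogdanov & Mossel, 2011).

Our proof differentiates an entropic transport cost with respect to the correlation. The derivative formula, and the idea of bounding it by an *energy–transport inequality*, come from Conforti & Tamanini (2021), building on Conforti (2019) and Backhoff et al. (2020). Lemma A.1 is an inequality of their type, with the constant that the sharp range (4) requires.

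## 6. Hard Environments

This section addresses two questions. (1) Could a better argument, or a better learner, use fewer dissimilar teachers? (2) Does the exchange rate extend to other forms of transfer?

### 6.1 The Exponent Is Exact

For fixed $\varepsilon,\delta$, with $m\approx e^{\ell n}$ and $C\approx e^{cn}$, Theorem 4.1 asks for $M=e^{\ell' n+o(n)}$ teachers.

**Theorem 6.1.** *Let $0\le\rho<1$, $-1<\sigma<\rho$, $\ell>0$ and $c\ge0$. Define $\ell'$ as in Corollary 5.2 and fix $\eta\in(0,\ell')$. There is $\theta>0$ with the following property. For any episode budgets $N_n$, there are one-step MDPs with linear rewards and randomly labelled actions, and training procedures, such that with probability tending to one as $n\to\infty$:*

*(i) a pool of $\lceil e^{(\ell+\eta)n}\rceil$ $\rho$-teachers leaves none of the optimal policy uncovered at level $C=\lceil e^{cn}\rceil$;*

*(ii) any learner given $w$, a pool of $\lfloor e^{(\ell'-\eta)n}\rfloor$ $\sigma$-teachers with their source tasks, and $N_n$ episodes outputs an action with at most $1-\theta$ times the optimal reward.*

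*The number of actions depends on $N_n$. For $c=0$, every teacher is exactly optimal for its own task.*

For $c=0$, the construction uses the known noise stability of the largest of many Gaussians (de Klerk et al., 2004; Khot et al., 2007).

### 6.2 Where the Exchange Rate Fails

**Proposition 6.2.** *For every even $d$, each of the following occurs in some MDP with $H\le2$, linear rewards and exactly optimal teachers. Correlations are fixed as $d$ grows.*

*(a) Copying. One $\rho$-teacher has expected target return $\rho$ times the expected optimal return, which is $\Theta(d)$. The best of $M$ independent teachers has expected return at most $\sqrt{2d\log M}$.*

*(b) Advice on the student's states. At the second state visited by the optimal policy, a teacher plays the optimal action with probability $1-e^{-\Omega(d)}$ if its correlation is positive, and $e^{-\Omega(d)}$ if it is negative.*

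*(c) Sub-tasks. One teacher trained on the target with half its weights set to zero covers at least half of the optimal occupancy at level $1$. For any $\rho\in(-1,1)$, a pool of $M$ $\rho$-teachers covers an expected mass of at most $Me^{-\Omega(d)}$, at any level.*

Distillation as used in REPAINT queries the teacher on the student's states, as in (b), whereas instance transfer uses the teacher's own trajectories. The contrast between (b) and Theorem 4.1 is consistent with the ablations of Tao et al. (2021). Part (c) shows that sharing a sub-task can be worth exponentially more than its cosine similarity suggests.

## 7. Summary and Future Work

For Gaussian-correlated tasks with shared dynamics, similarity changes the number of teachers needed for coverage by at most a polynomial, in every countable episodic MDP and for most targets. We identified the exact worst-case exponent for replacing nonnegatively correlated teachers by less similar ones. For copying a teacher or asking it for advice, similarity can be worth an exponential factor.

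The results concern pools of teachers and the experience they make available. They do not analyze REPAINT's gradient updates or predict the performance of a single teacher. It remains open which other models of task similarity admit a polynomial exchange rate, and how much can be gained by choosing source tasks adaptively.

## Appendix A. Proof of the Gaussian Inequality

Let $K_\rho(w,\cdot)$ be the law of $\rho w+\sqrt{1-\rho^2}Z$, and let $\gamma_\rho(dw,dv)=\gamma(dw)K_\rho(w,dv)$. The density $k_\rho(w,v)$ of $\gamma_\rho$ with respect to $\gamma\otimes\gamma$ is symmetric, positive and smooth in $(\rho,w,v)$. For bounded measurable $f,g\ge0$, define
$$\mathcal H_\rho(f,g)=\int f\,\big[T_\rho(g\log g)-T_\rho g\,\log T_\rho g\big]\,d\gamma\ \ge0,$$
$$\mathcal E_\rho(f,g)=\partial_\rho\!\int f\,T_\rho g\,d\gamma=\iint f(w)g(v)\,\partial_\rho k_\rho(w,v)\,\gamma(dw)\gamma(dv).$$

We first prove two lemmas.

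**Lemma A.1.** *For all $\rho\in(-1,1)$ and bounded measurable $f,g\ge0$,*
$$(1-\rho^2)\,|\mathcal E_\rho(f,g)|\le2\sqrt{\mathcal H_\rho(f,g)\,\mathcal H_\rho(g,f)}.$$

*Proof.* Both sides are continuous in $\rho$, and replacing $g(v)$ by $g(-v)$ changes the sign of $\rho$. So assume $\rho=e^{-t}$ with $t>0$. Both sides are also continuous under uniformly bounded convergence of $f,g$ in $L^2(\gamma)$. Replacing $f$ by $T_{1-\epsilon}f+\epsilon$, and likewise $g$, we may assume that both are smooth, have bounded derivatives, and are bounded away from zero.

Let $P_s=T_{e^{-s}}$. This semigroup is self-adjoint in $L^2(\gamma)$, with generator $L=\nabla^2-w\cdot\nabla$. For $0\le s\le t$, put $F_s=P_sf$, $G_s=P_{t-s}g$ and
$$\Phi(s)=\int F_s\frac{|\nabla G_s|^2}{G_s}\,d\gamma,\qquad \Psi(s)=\int G_s\frac{|\nabla F_s|^2}{F_s}\,d\gamma .$$

Self-adjointness gives
$$\frac d{ds}\int F_s\,G_s\log G_s\,d\gamma=\int F_s\big[L(G_s\log G_s)-(1+\log G_s)LG_s\big]d\gamma=\Phi(s).$$
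Hence $\int_0^t\Phi=\mathcal H_\rho(f,g)$. By symmetry, $\int_0^t\Psi=\mathcal H_\rho(g,f)$.

Integration by parts gives, for every $s$,
$$\int\nabla F_s\cdot\nabla G_s\,d\gamma=-\int f\,LP_tg\,d\gamma=\rho\,\mathcal E_\rho(f,g)=:E.$$
By Cauchy–Schwarz, $\Phi(s)\Psi(s)\ge E^2$. We may assume $E\ne0$, so that $\Phi>0$.

For $r<s$ we have $G_r=P_{s-r}G_s$ and $\nabla G_r=e^{-(s-r)}P_{s-r}\nabla G_s$. Cauchy–Schwarz for $P_{s-r}$ yields
$$\frac{|\nabla G_r|^2}{G_r}\le e^{-2(s-r)}P_{s-r}\frac{|\nabla G_s|^2}{G_s}.$$
Integrating against $F_r\,d\gamma$ gives $\Phi(s)/\Phi(r)\ge e^{2(s-r)}$.

Now symmetrize in $r$ and $s$ over $[0,t]^2$:
$$\int_0^t\!\Phi\int_0^t\!\Psi\ \ge\ E^2\iint\frac{\Phi(s)}{\Phi(r)}\,dr\,ds=E^2\iint\cosh\Big(\log\frac{\Phi(s)}{\Phi(r)}\Big)dr\,ds\ \ge\ E^2\iint\cosh\big(2(s-r)\big)\,dr\,ds .$$
The last integral equals $\sinh^2t$, and $\sinh t=(1-\rho^2)/(2\rho)$. ∎

Next, let $\alpha,\beta$ be probability measures with bounded, compactly supported densities with respect to $\gamma$. Define
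$$S(\rho)=\min_\Pi \mathrm{KL}(\Pi\|\gamma_\rho),\qquad A(\rho)=S(\rho)-\mathrm{KL}(\alpha\|\gamma),\qquad B(\rho)=S(\rho)-\mathrm{KL}(\beta\|\gamma),$$
where $\Pi$ ranges over couplings of $\alpha$ and $\beta$. Writing $\Pi_w$ for the conditional law of the second coordinate, the chain rule gives
$$A(\rho)=\min_\Pi\int \mathrm{KL}\big(\Pi_w\,\|\,K_\rho(w,\cdot)\big)\,\alpha(dw).\tag{5}$$
In particular $A\ge0$, and similarly $B\ge0$.

We use one standard fact about the Schrödinger problem (Nutz, 2021; Conforti & Tamanini, 2021, Section 2). For such marginals the minimum is attained, and the minimizer has the form $\Pi(dw,dv)=f(w)g(v)\gamma_\rho(dw,dv)$ with $f,g$ bounded and nonnegative.

**Lemma A.2.** *For all $\rho,\sigma\in(-1,1)$,*
$$\sqrt{A(\sigma)}\le\sqrt{A(\rho)}\,\cosh\Delta+\sqrt{B(\rho)}\,\sinh\Delta .$$

*Proof.* Regard $S,A,B$ as functions of $z=\operatorname{artanh}\rho$, so that $\partial_z=(1-\rho^2)\partial_\rho$. For every coupling of finite entropy,
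$$\mathrm{KL}(\Pi\|\gamma_\rho)=\mathrm{KL}(\Pi\|\gamma\otimes\gamma)-\int\log k_\rho\,d\Pi .$$
All couplings are supported in one compact set, so $S$ is locally Lipschitz in $z$.

Fix a point where $S$ is differentiable, and let $\Pi=fg\,\gamma_\rho$ be the minimizer there. With this $\Pi$ held fixed, the displayed expression is a smooth function of $z$ that lies above $S$ and touches it at this point. The derivatives therefore agree:
$$\partial_zS=-(1-\rho^2)\,\mathcal E_\rho(f,g).$$
The marginal densities of $\Pi$ are $fT_\rho g$ and $gT_\rho f$. Substituting them gives $A=\mathcal H_\rho(f,g)$ and $B=\mathcal H_\rho(g,f)$. By Lemma A.1, almost everywhere,
$$|\partial_zA|=|\partial_zB|\le2\sqrt{AB}.$$

Move $z$ at unit speed from $\operatorname{artanh}\rho$ to $\operatorname{artanh}\sigma$, with time $t\in[0,\Delta]$. For $\epsilon>0$, the Lipschitz functions $X=\sqrt{A+\epsilon}$ and $Y=\sqrt{B+\epsilon}$ satisfy $X'\le Y$ and $Y'\le X$ almost everywhere. Thus
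$$\frac d{dt}\big[X\cosh(\Delta-t)+Y\sinh(\Delta-t)\big]=(X'-Y)\cosh(\Delta-t)+(Y'-X)\sinh(\Delta-t)\le0 .$$
Compare $t=\Delta$ with $t=0$, and let $\epsilon\to0$. ∎

**Proof of Theorem 5.1.** Condition (4) can be rewritten as
$$q\Big(\frac{\cosh^2\Delta}{p-1}+\sinh^2\Delta\Big)\le1 .\tag{6}$$
By Cauchy–Schwarz and its equality case, (6) is equivalent to
$$q\,(X\cosh\Delta+Y\sinh\Delta)^2\le(p-1)X^2+Y^2\qquad\text{for all }X,Y\in\mathbb R.\tag{7}$$

*Sufficiency.* By truncation and Fatou's lemma, we may assume that $g$ has compact support. The functions $T_\rho g$ and $T_\sigma g$ are continuous and positive. Fix $R>0$, and define $I$ and the probability measure $\alpha$ by
$$I=\int_{|w|\le R}\frac{(T_\rho g)^p}{(T_\sigma g)^q}\,d\gamma,\qquad \frac{d\alpha}{d\gamma}=\frac{\mathbf 1_{|w|\le R}}{I}\,\frac{(T_\rho g)^p}{(T_\sigma g)^q}.$$
Draw $W\sim\alpha$, and then draw $V$ from $g(v)K_\rho(W,dv)/T_\rho g(W)$. Let $\beta$ be the law of $V$. Its density is at most a constant times $g$. It is therefore bounded and compactly supported, and $G=\mathbb E\log g(V)$ is finite.

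Using this coupling in (5) gives
$$A(\rho)\le G-\mathbb E\log T_\rho g(W).$$
The Gibbs variational inequality gives $\mathrm{KL}(\Pi_w\|K_\sigma(w,\cdot))\ge\int\log g\,d\Pi_w-\log T_\sigma g(w)$ for any coupling $\Pi$. Hence
$$A(\sigma)\ge G-\mathbb E\log T_\sigma g(W).$$
Lemma A.2 and (7) give $qA(\sigma)\le(p-1)A(\rho)+B(\rho)$. Combining these three inequalities,
$$\begin{aligned}
\log I&=p\,\mathbb E\log T_\rho g(W)-q\,\mathbb E\log T_\sigma g(W)-\mathrm{KL}(\alpha\|\gamma)\\
&\le(p-q)G-pA(\rho)+qA(\sigma)-\mathrm{KL}(\alpha\|\gamma)\\
&\le(p-q)G+B(\rho)-A(\rho)-\mathrm{KL}(\alpha\|\gamma)\\
&=(p-q)G-\mathrm{KL}(\beta\|\gamma)\ \le\ \log\int g^{p-q}\,d\gamma .
\end{aligned}$$
The last step is again the Gibbs inequality. Letting $R\to\infty$ proves (3).

*Necessity.* Fix $t_0,t_1\in\mathbb R$. Let $g$ be the indicator of $\{v_1\in[t_1\Lambda,t_1\Lambda+1]\}$, and restrict the left side of (3) to $\{w_1\in[t_0\Lambda,t_0\Lambda+1]\}$. Taking logarithms, dividing by $\Lambda^2/2$ and letting $\Lambda\to\infty$ gives
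$$q\,\frac{(t_1-\sigma t_0)^2}{1-\sigma^2}\le p\,\frac{(t_1-\rho t_0)^2}{1-\rho^2}+t_0^2-t_1^2 .$$
Put $X=(t_1-\rho t_0)/\sqrt{1-\rho^2}$ and $Y=(t_0-\rho t_1)/\sqrt{1-\rho^2}$. Then
$$t_0^2-t_1^2=Y^2-X^2,\qquad \frac{t_1-\sigma t_0}{\sqrt{1-\sigma^2}}=X\cosh\Delta\pm Y\sinh\Delta,\tag{8}$$
where the sign is that of $\rho-\sigma$. The pair $(X,Y)$ ranges over all of $\mathbb R^2$, so (7) follows. ∎

**Proof of Corollary 5.2.** If $\int g\,d\gamma=0$, the set is empty. Otherwise take
$$p=1+\sqrt{(\ell+c)/\ell}\,\coth\Delta,\qquad q=\frac{\sqrt{\ell+c}}{\sqrt{\ell'}\,\sinh\Delta}.$$
Substitution shows that (6) holds with equality, which forces $p>q+1$. It also shows that $q\ell'=p\ell+c$. On the set in question, $(T_\rho g)^p/(T_\sigma g)^q\ge e^{q\ell'-p\ell}=e^c$. Apply Markov's inequality, then (3), then $g^{p-q}\le g$. ∎

## Appendix B. Proofs of the Transfer Guarantees

**Proof of Theorem 4.1.** For $x\in\mathcal S\times\mathcal A$ and $\lambda>0$, define
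$$g_{x,\lambda}(v)=\Pr_\xi\big[C\mu^{\pi_{v,\xi}}(x)>\lambda\big].$$
Occupancies sum to one, so Tonelli's theorem gives
$$\sum_x\int_0^\infty\!\!\int g_{x,\lambda}\,d\gamma\,d\lambda=C .\tag{9}$$
For $b,b'\ge0$ we have $(b-b')_+=\int_0^b\mathbf 1[b'\le\lambda]\,d\lambda$. Since the teachers are independent given $w$,
$$U_\rho(\pi,w;m,C)=\sum_x\int_0^{\mu^\pi(x)}\big(1-T_\rho g_{x,\lambda}(w)\big)^m\,d\lambda .\tag{10}$$
The same formula holds with $(\sigma,M)$ in place of $(\rho,m)$.

Set $\ell=\log(m/\varepsilon)$ and $c=\log(C/(\varepsilon\delta))$. Condition (1) then reads $M\ge e^{\ell'}\log(1/\varepsilon)$. Let
$$\mathcal B_{x,\lambda}=\{T_\rho g_{x,\lambda}\ge e^{-\ell},\ T_\sigma g_{x,\lambda}\le e^{-\ell'}\}.$$
Outside this set, one of two cases occurs.

- If $T_\rho g_{x,\lambda}<\varepsilon/m$, then $(1-T_\rho g_{x,\lambda})^m\ge1-\varepsilon$.
- If $T_\sigma g_{x,\lambda}>e^{-\ell'}$, then $(1-T_\sigma g_{x,\lambda})^M\le\varepsilon$.

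Consequently, at every $w$,
$$(1-T_\sigma g_{x,\lambda})^M\le(1-T_\rho g_{x,\lambda})^m+\varepsilon+\mathbf 1_{\mathcal B_{x,\lambda}} .$$
Inserting this into (10) gives
$$U_\sigma(\pi,w;M,C)\le U_\rho(\pi,w;m,C)+\varepsilon+R(w),\qquad R(w)=\sum_x\int_0^\infty\mathbf 1[w\in\mathcal B_{x,\lambda}]\,d\lambda .$$
The function $R$ does not depend on $\pi$. By Corollary 5.2 and (9), $\int R\,d\gamma\le e^{-c}C=\varepsilon\delta$. Markov's inequality gives $R(w)\le\varepsilon$ with probability at least $1-\delta$. ∎

**Proof of Corollary 4.2.** Fix $w$ and the pool $\mathcal P$, and let $\bar\mu$ be the pool's average occupancy. On layer $h$, the function $Q=Q^{\hat\pi}$ depends only on later layers of $\hat\pi$, which are fixed before the data for layer $h$ are drawn. Put
$$\mathrm{err}(s)^2=2\sum_a\big(\hat Q(s,a)-Q(s,a)\big)^2 .$$
The regression guarantee, averaged over layers, gives $\mathbb E\sum_{s,a}\bar\mu(s,a)\,\mathrm{err}(s)^2\le2|\mathcal A|e_n$.

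The chosen action is within $\zeta$ of maximizing $\hat Q(s,\cdot)$. Therefore
$$\mathrm{gap}(s):=\max_aQ(s,a)-Q(s,\hat\pi(s))\le\min\{1,\ \zeta+\mathrm{err}(s)\}.$$
The performance difference lemma (Kakade & Langford, 2002) states that $J(\pi)-J(\hat\pi)=H\sum_{s,a}\mu^\pi(s,a)\,[Q(s,a)-Q(s,\hat\pi(s))]$. This is at most $H\sum_{s,a}\mu^\pi(s,a)\,\mathrm{gap}(s)$.

Let $\nu=\min\{\mu^\pi,\,C\max_{\tau\in\mathcal P}\mu^\tau\}$. It has mass at most one, it satisfies $\nu\le MC\bar\mu$, and $\mu^\pi-\nu$ has mass $u(\pi;\mathcal P,C)$. By Cauchy–Schwarz,
$$J(\pi)-J(\hat\pi)\le H\Big(u(\pi;\mathcal P,C)+\zeta+\sqrt{MC\textstyle\sum_{s,a}\bar\mu(s,a)\,\mathrm{err}(s)^2}\Big).$$
Take expectations over the data and the pool, and apply Jensen's inequality and (2). ∎

## Appendix C. Details of the Hard Environments

**Proof of Theorem 6.1.** Let $z=\operatorname{artanh}\rho\ge0$, and set
$$t_0=\sqrt{\ell+c}\,\cosh z+\sqrt\ell\,\sinh z,\qquad t_1=\sqrt\ell\,\cosh z+\sqrt{\ell+c}\,\sinh z .$$
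Then $t_0\ge t_1>0$. By (8) with $X=\sqrt\ell$ and $Y=\sqrt{\ell+c}$,
$$t_0^2-t_1^2=c,\qquad \frac{t_1-\rho t_0}{\sqrt{1-\rho^2}}=\sqrt\ell,\qquad \frac{t_1-\sigma t_0}{\sqrt{1-\sigma^2}}=\sqrt{\ell'} .$$

*The environment.* Take $d=\lceil e^{t_0^2n}\rceil\ge C$. Among $K$ actions, $d$ *useful* actions have the standard basis vectors as features. Their labels are assigned by a uniformly random injection, independent of the tasks. Every other action has feature $(1/d,\dots,1/d)$. The teacher for $v$ plays uniformly among the $C$ useful actions with the largest $v_j$. When $c=0$ we have $C=1$, and this teacher is optimal.

Put $\Lambda=\sqrt{2n}$. For fixed $t>0$, a standard normal variable exceeds $t\Lambda$ with probability $e^{-t^2n+o(n)}$, and with probability at most $e^{-t^2n}$. In particular $\max_jw_j/\Lambda\to t_0$ in probability. Let $j^*$ be the maximizing index. Fix $\tau>0$, small in terms of $\rho,\sigma,\ell,c,\eta$.

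*Part (i).* Given $w$ with $w_{j^*}\ge(t_0-\tau)\Lambda$, each $\rho$-teacher has $v_{j^*}\ge(t_1+\tau)\Lambda$ with probability at least $e^{-(\ell+O(\tau))n+o(n)}$. So the pool contains such a teacher with probability tending to one.

Select the first such teacher, or the first teacher if there is none. Given $w$, this selection depends only on the noise in coordinate $j^*$. The expected number of its other coordinates that are at least $(t_1+\tau)\Lambda$ is therefore at most $de^{-(t_1+\tau)^2n}=o(C)$. By Markov's inequality there are fewer than $C$ of them with probability tending to one. This teacher then plays $j^*$ with probability $1/C$, which proves (i).

*Part (ii).* Let $M=\lfloor e^{(\ell'-\eta)n}\rfloor$. Each source task is marginally standard Gaussian. The number of its coordinates above $(t_1-\tau)\Lambda$ is binomial with mean $Ce^{\Omega(n)}$, so it is below $C$ with probability $\exp(-e^{\Omega(n)})$. By a union bound, with probability tending to one every teacher plays only actions $j$ with $v_j\ge(t_1-\tau)\Lambda$.

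Consider the pairs of a teacher and an index $j$ such that $v_j\ge(t_1-\tau)\Lambda$ and $|w_j/\Lambda-t_0|\le\tau$. Their expected number is at most
$$M\,d\,e^{-(t_0-\tau)^2n}\exp\Big[-\Big(\sqrt{\ell'}-\frac{2\tau}{\sqrt{1-\sigma^2}}\Big)^2n\Big]=e^{(-\eta+O(\tau))n+o(n)}\to0 .$$
Also $|\max_jw_j/\Lambda-t_0|\le\tau/2$ with probability tending to one. Hence, with probability tending to one, every action played by a teacher has target reward below $(t_0-\tau)\Lambda$. So does every non-useful action, since its reward is the mean of the $w_j$. The optimal reward is at least $(t_0-\tau/2)\Lambda$.

It remains to show that the learner finds no other useful action. Until it does, the labels of these actions are uniformly distributed among the labels that it has neither tried nor seen in a teacher's policy. Over $N_n$ episodes and the final output, it hits one with probability at most $(N_n+1)d/(K-d-N_n)$. Choose $K$ so large that this tends to zero. Then (ii) holds with $1-\theta=(t_0-\tau)/(t_0-\tau/2)$. ∎

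**Proof of Proposition 6.2.**

(a) Use one step, with actions $b\in\{\pm1\}^d$ and feature $b$. The teacher for $v$ plays $\operatorname{sign}v$. Since $\mathbb E[w\mid v]=\rho v$, its expected target return is $\rho\,\mathbb E\|w\|_1$, while the expected optimal return is $\mathbb E\|w\|_1=\Theta(d)$. The target return of an independent teacher is distributed as $N(0,d)$. The expected maximum of $M$ such variables is at most $\sqrt{2d\log M}$.

(b) At the first step, action $b\in\{\pm1\}^d$ gives no reward and leads to state $b$. There, one action has feature $b$ and all others have feature $0$. Almost surely, an optimal teacher plays that action at state $b$ exactly when $b\cdot v>0$. The optimal target policy goes to $b=\operatorname{sign}w$. Given $w$, the variable $b\cdot v$ is normal with mean $\rho\|w\|_1$ and variance $(1-\rho^2)d$. Since $\|w\|_1\ge d/2$ with probability $1-e^{-\Omega(d)}$, the claim follows from the Gaussian tail bound.

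(c) Use two steps with one state each and actions in $\{\pm1\}^{d/2}$. The first action sets the first half of the features, and the second action sets the second half. A teacher for the first half of $w$ plays the optimal first action, so it covers mass at least $1/2$. A $\rho$-teacher plays the optimal action at a given step with probability $p_\rho^{d/2}$, where $p_\rho=\Pr[\operatorname{sign}v_1=\operatorname{sign}w_1]<1$. By a union bound, the expected mass covered by $M$ such teachers is at most $Mp_\rho^{d/2}$. ∎
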